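# Max-flow min-cut theorems in which the factor depends on the cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

An undirected flow problem with $k$ commodities has a fractional solution if every cut has capacity a sufficiently large multiple of $\log 2k$ times its demand. We show that $k$ may be replaced, cut by cut, with the number of commodities that cross the cut. We also show that, for integral demands, the total concurrent flow is at least a constant times the harmonic mean of the costs of separating $1,2,\dots,D$ units of demand, where $D$ is the total demand. The argument yields a weak-type form of Bourgain's embedding theorem with no logarithmic loss. A recursive construction marks the limits of both flow theorems.

## 1 Introduction

### Approximate max-flow min-cut theorems

A flow can exist only if each cut has as much capacity as there is demand across it. For one commodity this condition is sufficient [9]. For many commodities it is not, and one asks how much spare capacity makes it so.

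Leighton and Rao [15] answered this question for uniform demands. Klein, Agrawal, Ravi and Rao [13] gave the first answer for arbitrary demands: for integral data with total capacity $C$ and total demand $D$, a factor of $O(\log C\log D)$ suffices. With $k$ commodities, the factor was reduced to $O(\log^2k)$ by Plotkin and Tardos [19]. Linial, London and Rabinovich [16] and Aumann and Rabani [4] then obtained $O(\log k)$ from Bourgain's embedding [6]. Günlük [11] replaced $k$ by $k^*$, the fewest nodes that include a terminal of every commodity. Expanders show that these last bounds are tight.

All of these theorems compute one factor from the whole instance. A cut crossed by two commodities is asked for as much slack as a cut crossed by a million. Can each cut be charged only for what crosses it? We have not found this question in the literature.

Throughout, networks are connected and undirected, edge capacities and demands are positive reals, and flows are fractional. Logarithms are to base 2, and implied constants are absolute.

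### A factor that depends on the cut

For a node set $A$, let $\mathrm{CAP}(A)$ and $\mathrm{DEM}(A)$ be the capacity and the demand crossing the cut around $A$. Call a set of commodities a *matching* if no two share a terminal. Let $\mathrm{MAT}(A)$ be the size of a largest matching that crosses the cut.

**Theorem 1.1** *There is a constant $K$ such that a multicommodity flow problem is feasible whenever every node set $A$ satisfies*
$$\mathrm{CAP}(A)\ \ge\ K\,\mathrm{DEM}(A)\,\log\big(1+\mathrm{MAT}(A)\big).$$

Since $\mathrm{MAT}(A)\le k^*$, this contains the bounds of [4, 11, 16]. One may also replace $\mathrm{MAT}(A)$ by any of the following:

- the number of commodities that cross the cut;
- the number of nodes on its smaller side;
- the demand $\mathrm{DEM}(A)$, if demands are integral.

The expander examples show that any nondecreasing function used in place of the logarithm must grow at least logarithmically.

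Embeddings whose distortion depends on the *pair of points* are known [1, 8]. For uniform sparsest cut, Anand, Lee, Li and Saranurak [2] obtain an approximation ratio logarithmic in the number of edges of the optimal cut. Their result compares one cut with another, whereas ours guarantees a flow.

### The harmonic mean of the minimum cuts

Let $u$ be the minimum *capacity utilization*, the least factor by which capacities must be multiplied to make the problem feasible. Let $S$ be the minimum of $\mathrm{CAP}(A)/\mathrm{DEM}(A)$, so that $u\ge1/S$.

Section 3 of [13] studies the cheapest edge set whose removal separates half the demand. More generally, let $\kappa(x)$ be the least capacity of an edge set that separates at least $x$ units of demand. Clearly $u\ge x/\kappa(x)$ for every $x$. Taken together, these minimum cuts also bound $u$ from above.

**Theorem 1.2** *Every multicommodity flow problem satisfies*
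$$u=O\left(\int_0^D\frac{dx}{\kappa(x)}\right).$$
*In particular, if demands are integral, the total concurrent flow $D/u$ is at least a constant times the harmonic mean of $\kappa(1),\dots,\kappa(D)$.*

Thus a large gap between flow and cut requires sparse cuts of many different sizes. For integral demands, it follows that a factor of $O(\varepsilon^{-1}\log^{1+\varepsilon}(2D/\mathrm{DEM}(A)))$ suffices for feasibility, for any $0<\varepsilon\le1$. Here the *largest* cuts need only constant slack.

Replacing a worst-case ratio times a logarithm by an integral over cut sizes is the idea behind the average conductance of Lovász and Kannan [17]. For uniform demands, region growing lends itself to the same accounting, and we claim no novelty for that case. The flow-cut gap has also recently been almost eliminated from expander decomposition [5]. Theorem 1.2 allows arbitrary demands, whose terminals may lie at many different distance scales.

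### Limits of the two theorems

Two strengthenings suggest themselves. One is to drop the $\varepsilon$ above. The other is to ignore, in Theorem 1.1, commodities that contribute little to the cut. Both fail. Let $k_{1/2}(A)$ be the fewest crossing commodities that carry at least half of $\mathrm{DEM}(A)$.

**Theorem 1.3** *There are problems with integral demands and arbitrarily large $D$ in which $u=\Omega(\log\log D)$, although every cut of positive demand satisfies*
$$\mathrm{CAP}(A)\ \ge\ \mathrm{DEM}(A)\cdot\max\left\{\log\frac{2D}{\mathrm{DEM}(A)},\ \log\big(1+k_{1/2}(A)\big)\right\}.$$

Theorem 1.2 gives $u=O(\log\log D)$ for these problems, so it is tight on them.

### Applications

Give the edges lengths, and let $\mathrm{VOL}$ be the sum over edges of capacity times length. Bourgain's theorem provides weighted cuts that dominate the shortest-path metric and have total weighted capacity $O(\mathrm{VOL}\log n)$, where $n$ is the number of nodes. By Markov's inequality, those of capacity at least $z$ have total weight $O(\mathrm{VOL}\log n/z)$. The first logarithm is necessary, but the second is not.

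**Theorem 1.4** *For any capacities and nonnegative lengths, one can give the cuts nonnegative weights so that*

- *the cuts separating any two nodes have total weight at least their distance;*
- *for every $z>0$, the cuts of capacity at least $z$ have total weight $O(\mathrm{VOL}/z)$.*

We also obtain an approximation algorithm.

**Theorem 1.5** *There are a constant $K$ and a randomized algorithm, with expected polynomial running time on rational data, with the following property. Suppose that, for some $\rho\ge2$, every cut with $0<\mathrm{DEM}(A)<D/\rho$ has ratio $\mathrm{CAP}(A)/\mathrm{DEM}(A)\ge KS\log 2k$. Then the algorithm finds a cut of ratio $O(\log\rho)/u$, and hence of ratio $O(S\log\rho)$.*

For uniform demands, Arora, Ge and Sinop [3] achieve ratio $1+\varepsilon$ under a weaker hypothesis of this kind, in time exponential in $\rho$. Our algorithm handles arbitrary demands, and its running time does not depend on $\rho$.

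## 2 A max-flow min-cut theorem with a cut-dependent factor

### 2.1 Preliminaries

Commodity $i$ has terminals $s_i\ne t_i$ and demand $d_i$. A node set *touches* a commodity if it contains one of its terminals. Let $\Gamma(A)$ be the set of edges with exactly one end in $A$.

An edge set $F$ *separates* a commodity if its terminals lie in different components of $G-F$. We write $\mathrm{cap}(F)$ for the capacity of $F$, $\mathrm{dem}(F)$ for the demand it separates, and $\mathrm{mat}(F)$ for the size of a largest matching it separates.

Given edge lengths $\ell(e)\ge0$, let $\mathrm{dist}$ be shortest-path distance and $B(v,r)$ the closed ball of radius $r$ about $v$. Put
$$\ell_i=\mathrm{dist}(s_i,t_i),\qquad L=\sum_i d_i\ell_i,\qquad \mathrm{VOL}=\sum_e\mathrm{cap}(e)\ell(e).$$
By linear programming duality [20], $u$ is the maximum of $L/\mathrm{VOL}$ over all nonzero length functions.

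**Lemma 2.1** *Give nonnegative weights to the commodities separated by $F$. Some union $A$ of components of $G-F$ is crossed by at least half the weight. Moreover $\Gamma(A)\subseteq F$, and $A$ can be found in polynomial time.*

**Proof:** Place the components one at a time. Put each on the side that separates more weight from the components already placed. □

**Defn:** A *packing* is a finite list of edge sets $F$ with weights $\nu(F)\ge0$. Its *cost* is $\sum\nu(F)\mathrm{cap}(F)$. The *load* of an edge is the total weight of the members containing it. The *yield* of a commodity is the total weight of the members separating it.

The *level cuts* of a function $\Phi$ on the nodes are the sets $\Gamma(\{\Phi\le\theta\})$ for $\min\Phi\le\theta<\max\Phi$, weighted by Lebesgue measure in $\theta$. They form a packing in which edge $vw$ has load $|\Phi(v)-\Phi(w)|$ and commodity $i$ has yield at least $|\Phi(s_i)-\Phi(t_i)|$.

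### 2.2 Consequences of the hypothesis

For the rest of Section 2, assume that
$$\mathrm{CAP}(A)\ge\mathrm{DEM}(A)\log(1+\mathrm{MAT}(A))\quad\text{for all }A.\tag{1}$$
We prove that $u=O(1)$. Theorem 1.1 follows by scaling the capacities.

**Lemma 2.2** *Every edge set satisfies $\mathrm{dem}(F)\log(1+\mathrm{mat}(F))\le16\,\mathrm{cap}(F)$.*

**Proof:** Fix a largest matching separated by $F$. Lemma 2.1 gives a set $A_1$ crossed by at least half of $\mathrm{dem}(F)$, and a set $A_2$ crossed by at least half of the matching. A commodity crosses $A_1\triangle A_2$ exactly when it crosses just one of $A_1,A_2$. Hence one of these three sets is crossed by at least a quarter of both quantities. Apply (1) to it, and use $\log(1+x/4)\ge\frac14\log(1+x)$. □

An expensive edge set can be padded with many cheap cuts, so (1) forces it to have large slack. To make this precise, let $c_i$ be the capacity of a minimum $s_i$–$t_i$ cut. Build a maximal matching greedily, in order of nondecreasing $c_i$. Let $b_1\le b_2\le\cdots$ be the values $c_i$ of the chosen commodities, followed by $\infty,\infty,\dots$. For every $J\ge1$,
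$$\text{some set of at most $2J$ nodes touches all commodities with }c_i<b_J.\tag{2}$$
Define
$$N(z)=\max\{j\ge0:\ b_1+\dots+b_j\le z\},\qquad g(z)=\log(2+N(z)).$$
Since the $b_j$ are nondecreasing, $N(2z)\le2N(z)+1$. Thus $g$ is nondecreasing, $g\ge1$, and
$$g(2z)\le g(z)+1.\tag{3}$$

**Lemma 2.3** *Every edge set satisfies $\mathrm{dem}(F)\,g(\mathrm{cap}(F))\le64\,\mathrm{cap}(F)$.*

**Proof:** Let $z=\mathrm{cap}(F)$. We may assume that $F$ separates a commodity, so $N(z)\ge1$. Add to $F$ minimum cuts for the first $N(z)$ chosen commodities. The result has capacity at most $2z$, so Lemma 2.2 gives $\mathrm{dem}(F)\log(1+N(z))\le32z$. Finally, $g(z)\le2\log(1+N(z))$. □

Slack can also be gained by merging members of a packing.

**Lemma 2.4** *Suppose a packing of cost $C$ gives yield at least $\alpha\ell_i>0$ to each commodity in a set $I$. For every integer $J\ge1$, there is a set of at most $2J$ nodes such that the commodities of $I$ it does not touch satisfy*
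$$\sum d_i\ell_i\le\frac{128\,C}{\alpha\log(1+J)}.$$

**Proof:** Build a matching in $I$ greedily, in order of nonincreasing $\ell_i$, and stop at $J$ commodities. Take the set of their terminals. If fewer than $J$ are found, this set touches all of $I$. Otherwise let $\tau$ be $\alpha$ times the length of the last one chosen. Chosen commodities have $\alpha\ell_i\ge\tau$, and untouched ones have $\alpha\ell_i\le\tau$.

Select each member $F$ independently with probability $1-e^{-\nu(F)/\tau}$, and let $F_1$ be the union of those selected. Then $\mathbb E\,\mathrm{cap}(F_1)\le C/\tau$. Each $i\in I$ is separated with probability at least $\frac12\min\{1,\alpha\ell_i/\tau\}$. Therefore $\mathbb E\,\mathrm{dem}(F_1)\ge\frac{\alpha}{2\tau}\sum d_i\ell_i$, where the sum is over the untouched commodities.

Let $F_2$ be an independent copy of $F_1$, and let $X$ count the chosen commodities that it separates. Since $0\le X\le J$ and $\mathbb EX\ge J/2$, concavity gives $\mathbb E\log(1+X)\ge\frac12\log(1+J)$. Applying Lemma 2.2 to $F_1\cup F_2$ and taking expectations, we get
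$$\frac{\alpha\log(1+J)}{4\tau}\sum d_i\ell_i\le\frac{32\,C}{\tau}.\qquad\square$$

### 2.3 The proof of Theorem 1.1

Fix lengths with $\mathrm{VOL}=1$ and $L=u$. Commodities with $\ell_i=0$ contribute nothing to $L$, and we consider only the others.

We divide the commodities into classes of doubly exponential size. Treating each class separately would charge it the whole volume. We instead charge each edge heavily for only a bounded number of classes.

**Classes:** Let $\beta(v)$ be the sum of $d_i\ell_i/(2L)$ over the commodities with a terminal at $v$. This is a probability distribution. Name the terminals so that $\beta(s_i)\ge\beta(t_i)$, and call $s_i$ the source. For $H=16,32,64,\dots$, *class $H$* consists of the commodities with
$$2^{-2H}<\beta(s_i)\le2^{-H}.$$
Let $L_H$ be their contribution to $L$.

The commodities with a given source $s$ contribute at most 1, as one sees by integrating $\mathrm{DEM}\le\mathrm{CAP}$ over the balls about $s$. Fewer than $2^{16}$ nodes have $\beta>2^{-16}$, so
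$$L\le2^{16}+\sum_HL_H.\tag{4}$$

Fix $H$ and put $J=2^{H/2}$. The commodities of class $H$ touched by any $2J$ nodes contribute at most
$$2J\cdot2^{1-H}L=4\cdot2^{-H/2}L.\tag{5}$$
Let $Y$ be the set of sources of class $H$, so $|Y|\le2^{2H}$. A commodity of the class is *weak* if $c_i<b_J$. It is *remote* if $\mathrm{dist}(t_i,Y)\ge\ell_i/2$, and *ordinary* if it is neither weak nor remote.

By (2), the weak commodities contribute at most (5). The level cuts of $\mathrm{dist}(\cdot,Y)$ have cost at most 1 and give each remote commodity yield at least $\ell_i/2$. By Lemma 2.4, the remote commodities contribute at most (5) plus $O(1/H)$.

**Widths:** The *scale* of commodity $i$ is the integer $p$ with $\ell_i/16<2^{-p}\le\ell_i/8$. Let $P$ be the set of scales of all commodities, in all classes.

Subdivide each edge into a path whose edges keep its capacity and have length at most $2^{-p-1}$ for every $p\in P$. This preserves the volume, the distances and the $c_i$. Lemmas 2.2–2.4 remain valid, since a set of new edges separates the same commodities as the corresponding old edges and has at least their capacity.

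Fix an endpoint $v_e$ of each edge $e$. Let $\pi$ be the average of $\beta$ and the distribution that places mass $\mathrm{cap}(e)\ell(e)$ at each $v_e$. Define
$$W(e)=\max_{p\in P}\ 2^{p}\,\pi\big(B(v_e,3\cdot2^{-p})\big),\qquad\gamma(e)=g(W(e)).$$
We call $W(e)$ the *width* of $e$. Neither quantity depends on $H$.

**Lemma 2.5** *For each class $H$ there is a packing with the following properties.*

*(a) Each ordinary commodity has yield at least $\ell_i/384$.*

*(b) Each edge $e$ has load $O\big(\ell(e)\sqrt{H\min\{H,\gamma(e)\}}\big)$.*

*(c) Apart from exceptional members of total cost at most $2^{-H}$, each member $F$ satisfies $\gamma(e)\le g(\mathrm{cap}(F))+11H$ for all $e\in F$.*

We prove the lemma in Section 2.4.

**Charging the edges:** For this packing, put
$$\Theta_H=\sum_F\nu(F)\sum_{e\in F}\frac{\mathrm{cap}(e)}{\max\{H,\gamma(e)\}}.$$
By (b), edge $e$ contributes $O(\mathrm{cap}(e)\ell(e))$ times $H/\gamma(e)$ when $H\le\gamma(e)$, and times $\sqrt{\gamma(e)/H}$ otherwise. As $H$ runs through powers of two, both series are geometric. Hence
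$$\sum_H\Theta_H=O(\mathrm{VOL})=O(1).\tag{6}$$

Call a nonexceptional member *large* if $g(\mathrm{cap}(F))\ge H$, and *small* otherwise. Assign each ordinary commodity to a kind of member from which it receives yield at least $\ell_i/1152$. Note that, for members of any one kind, the sum over commodities of demand times yield equals $\sum\nu(F)\mathrm{dem}(F)$.

- For the exceptional members, $\sum\nu(F)\mathrm{dem}(F)\le16\cdot2^{-H}$ by Lemma 2.2. Their commodities contribute $O(2^{-H})$.
- On a large member, (c) gives $\max\{H,\gamma(e)\}\le12\,g(\mathrm{cap}(F))$. Lemma 2.3 then gives $\sum\nu(F)\mathrm{dem}(F)=O(\Theta_H)$. Their commodities contribute $O(\Theta_H)$.
- On a small member, (c) gives $\max\{H,\gamma(e)\}\le12H$, so the small members cost at most $12H\Theta_H$. By Lemma 2.4, their commodities contribute at most (5) plus $O(\Theta_H)$.

Adding the weak and remote commodities, we have
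$$L_H\le12\cdot2^{-H/2}L+O(1/H+\Theta_H).$$
The coefficients $12\cdot2^{-H/2}$ sum to less than $1/2$. By (4) and (6), $L\le L/2+O(1)$, so $u=L=O(1)$. □

### 2.4 The proof of Lemma 2.5

We use Bourgain's distances to random sets [6], restricted to single scales and combined in a Euclidean manner, in the spirit of measured descent [14]. We add together functions with the same ratio of mass to radius, and then discard the cuts that pass through much wider edges. The idea that thin commodities can ignore thick parts of a network appears in [19].

Assume there is an ordinary commodity, since otherwise the empty packing will do. Let $P_H$ be the set of scales of the ordinary commodities. For each such commodity, some node of $Y$ is at distance between $\ell_i/2$ and $3\ell_i/2$ from $s_i$. Each pair of nodes of $Y$ accounts in this way for at most three scales, so $|P_H|\le2^{4H+1}$.

**The functions:** For $h=0,\dots,3H$, form $Z_h$ by including each node $v$ independently with probability $1-\exp(-2^h\pi(v))$. Let $\phi_{h,p}(v)$ be the measure of the set of radii $r\in[2^{-p},2^{1-p})$ for which $B(v,r)$ misses $Z_h$. With independent uniform signs $\sigma_h$, put
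$$\Phi_q=\sum_{h:\ q+h\in P_H}\sigma_h\,\phi_{h,q+h}.$$
Let $Q$ be the set of integers $q$ for which $2^q\ge b_J/8$ and this sum is nonempty. Then $|Q|\le(3H+1)|P_H|\le2^{5H}$. Each $\Phi_q$ is $(3H+1)$-Lipschitz, and its values lie in an interval of length $2^{1-q}$.

For each $q\in Q$, take the level cuts of $\Phi_q$ and discard those that contain an edge of width greater than $2^{q+4H}$. The packing consists of all remaining cuts, with weights averaged over the random choices.

**Little is discarded:** Each edge of width greater than $2^{q+4H}$ has a ball $B(v_e,3R)$ of mass greater than $2^{q+4H}R$, where $R=2^{-p}$ for some $p\in P$. Choose disjoint balls from this family greedily, in order of nonincreasing radius, and call them $B(z_a,3R_a)$. Their total mass is at most 1, so $\sum R_a\le2^{-q-4H}$.

Every ball of the family meets a chosen ball of at least its own radius. Thus both ends of every such edge lie within $7R_a$ of some $z_a$. The discarded thresholds of $\Phi_q$ therefore have measure at most
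$$14(3H+1)\,2^{-q-4H}.\tag{7}$$

**Proof of (a):** Let $i$ be ordinary with scale $p$, and put $R=2^{-p}$. For $0\le r\le R/2$, the cut around $B(s_i,r)$ has capacity at least $c_i$, and its edges lie inside $B(s_i,R)$. Integrating shows that the edges inside $B(s_i,R)$ have volume at least $c_iR/2$. Hence
$$\pi(B(s_i,R))\ge\max\{c_iR/4,\ 2^{-2H-1}\}.$$

For $r\in[R,2R)$, the balls $B(s_i,r)$ and $B(t_i,r)$ are disjoint. Let $m$ be the larger of their masses, and choose $h$ with $1\le2^hm<2$. Then $0\le h\le3H$ and $2^{p-h}\ge c_i/8\ge b_J/8$, so $p-h\in Q$. With probability at least $(1-e^{-1})e^{-2}>1/12$, the set $Z_h$ meets the heavier ball and misses the other.

Now $|\phi_{h,p}(s_i)-\phi_{h,p}(t_i)|$ is the measure of the radii $r\in[R,2R)$ at which exactly one of the two balls meets $Z_h$. Averaging over $\sigma_h$ shows that $\mathbb E|\Phi_{p-h}(s_i)-\Phi_{p-h}(t_i)|$ is at least the expectation of this measure. So, before discarding, the functions $\Phi_{p-h}$ together give yield at least $R/12$.

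By (7), discarding removes at most
$$\sum_{h=0}^{3H}14(3H+1)2^{h-p-4H}\le28(3H+1)2^{-H}R\le R/24,$$
since $H\ge16$. The remaining yield is at least $R/24\ge\ell_i/384$.

**Proof of (b):** For an edge $e=vw$, put
$$\Delta_{h,p}=|\phi_{h,p}(v)-\phi_{h,p}(w)|,\qquad X_q=\Big(\sum_{h:\ q+h\in P_H}\Delta_{h,q+h}^2\Big)^{1/2}.$$
Averaging over the signs shows that the load of $e$ is at most $\sum_{q\in Q}\mathbb EX_q$. For fixed $h$, different scales use disjoint ranges of radii, so $\sum_p\Delta_{h,p}\le\ell(e)$. Consequently
$$\sum_qX_q\le(3H+1)\ell(e),\qquad\sum_qX_q^2\le(3H+1)\ell(e)^2.\tag{8}$$
The first inequality proves (b) when $\gamma(e)\ge H/2$.

Otherwise $N=N(W(e))$ is less than $J$, and
$$W(e)<b_1+\dots+b_{N+1}\le(N+1)b_J.$$
So at most $\gamma(e)+4$ values $q\in Q$ have $2^q\le W(e)$. By (8) and the Cauchy–Schwarz inequality, they contribute $O(\ell(e)\sqrt{H\gamma(e)})$.

For the other values of $q$, note that $\Delta_{h,q+h}=0$ unless $Z_h$ meets $B(v_e,3\cdot2^{-q-h})$. This has probability at most $2^{-q}W(e)$. Thus $\mathbb EX_q\le\ell(e)\sqrt{(3H+1)2^{-q}W(e)}$. Summing over $2^q>W(e)$ gives $O(\ell(e)\sqrt H)$.

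**Proof of (c):** Declare a level cut of $\Phi_q$ exceptional if its capacity is below $2^{q-7H}$. These cuts cost at most $\sum_{q\in Q}2^{1-q}2^{q-7H}\le2^{-H}$. Every other member $F$ has $W(e)\le2^{11H}\mathrm{cap}(F)$ for all $e\in F$. Now apply (3). □

## 3 The harmonic-mean theorem

We no longer assume (1). For each integer $j$, put $\lambda_j=2^j/\kappa(2^j)$ if $2^j\le D$, and $\lambda_j=0$ otherwise. Then
$$\mathrm{dem}(F)\ge2^j\quad\text{implies}\quad2^j\le\lambda_j\,\mathrm{cap}(F).\tag{9}$$
Since $\lambda_j\to0$ as $|j|\to\infty$, we may list the largest values as $\lambda_1^*\ge\lambda_2^*\ge\cdots$.

**Theorem 3.1** *We have $u=O\big(\lambda_1^*+\dots+\lambda^*_{\lceil\log2k^*\rceil}\big)$.*

Because $\kappa$ is nondecreasing, $\lambda_j\le2\int_{2^{j-1}}^{2^j}dx/\kappa(x)$ whenever $2^j\le D$. So Theorem 3.1 implies Theorem 1.2. It also contains Günlük's bound, since $\lambda_j\le2/S$ by Lemma 2.1.

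### 3.1 The proof of Theorem 3.1

We produce cuts that each account for little of $L$. We then combine them into edge sets of a size at which $\lambda_j$ is small.

Fix optimal lengths, scaled so that $L=2$. Name the terminals so that at most $k^*$ nodes are sources. Let
$$\Omega=\{(i,r):0\le r<\ell_i/2\},$$
with the probability measure $\mu$ of density $d_i\,dr$.

**Choosing a distribution of centers:** We need a distribution $\pi$ on the nodes such that
$$\int_\Omega\frac{\mathbf 1[x\in B(s_i,r)]}{\pi(B(s_i,r))}\,d\mu\le2\quad\text{for every node }x.\tag{10}$$
Following the logarithmic programs of Eisenberg and Gale [7], maximize $\int\ln\pi(B(s_i,r))\,d\mu$. This is a finite sum, and a maximizer $\pi^*$ gives positive mass to every ball that occurs. The derivative at $\pi^*$ toward the point mass at $x$ is nonpositive. This says exactly that $\pi^*$ satisfies (10) with 1 in place of 2.

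Fix any $\pi$ satisfying (10). For $h\ge0$, let $\Omega_h$ consist of the $(i,r)$ with $2^{-h-1}<\pi(B(s_i,r))\le2^{-h}$. Applying (10) at each source gives $\sum_{h'\ge h}\mu(\Omega_{h'})\le2^{1-h}k^*$. Hence
$$\sum_{h\le\lceil\log k^*\rceil+2}\mu(\Omega_h)\ge3/4.\tag{11}$$

**Forming cells:** Fix $h$, and draw centers $x_1,\dots,x_{2^h}$ independently from $\pi$. The *cell* $U_a(r)$ consists of the nodes $v$ for which $a$ is the only index with $x_a\in B(v,r)$. Cells with different indices are disjoint whatever their radii, because a node of $U_a(r)$ has $x_a$ as its unique nearest center.

Define the *credit* of a cell by
$$y_a(r)=\sum\{d_i:\ (i,r)\in\Omega_h,\ s_i\in U_a(r)\}.$$
The cut $\Gamma(U_a(r))$ separates every commodity counted here, since $\ell_i>2r$.

A ball of mass $m\in(2^{-h-1},2^{-h}]$ receives exactly one draw with probability $2^hm(1-m)^{2^h-1}\ge1/(2e)$. So we can fix the draws to satisfy
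$$\sum_a\int y_a(r)\,dr\ge\mu(\Omega_h)/6.\tag{12}$$
Applying (10) at $x_a$ gives
$$\int y_a(r)\,dr\le2^{1-h}\quad\text{for every }a.\tag{13}$$
Finally,
$$\sum_a\int\mathrm{CAP}(U_a(r))\,dr\le4\,\mathrm{VOL}.\tag{14}$$
To prove (14), suppose $e=vw$ has $v\in U_a(r)$ and $w\notin U_a(r)$. The index $a$ is determined by $v$. Let $\delta_1,\delta_2$ be the distances from $v$ to its nearest and second nearest draws. If $x_a\notin B(w,r)$, then $\delta_1\le r<\delta_1+\ell(e)$. Otherwise another draw lies in $B(w,r)$, and $\delta_2-\ell(e)\le r<\delta_2$. Each orientation of $e$ thus contributes radii of measure at most $2\ell(e)$.

**Lemma 3.1** *For all integers $h,q\ge0$,*
$$\mu(\Omega_h)\le48\,\lambda^*_{q+1}\mathrm{VOL}+24\,q\,2^{q-h}.$$

**Proof:** Call the $q$ indices with the largest $\lambda_j$ *bad*, breaking ties arbitrarily. Let
$$I_j=\{(a,r):2^j\le y_a(r)<2^{j+1}\}.$$
Let $|I_j|$ be its total length, and let $C_j$ be the integral of $\mathrm{CAP}(U_a(r))$ over it. We claim that
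$$2^j|I_j|\le\lambda^*_{q+1}C_j,\tag{15}$$
unless $j$ is bad and $2^j|I_j|<2^{q+1-h}$.

If $j$ is not bad, (15) follows by integrating (9). Suppose then that $j$ is bad and $2^j|I_j|\ge2^{q+1-h}$. Choose $1\le t\le q$ so that $j+t$ is not bad, and put $w=|I_j|/2^t$. By (13), each index $a$ accounts for length at most $2^{1-h-j}\le w$ in $I_j$.

We use McNaughton's wrap-around rule [18]. Lay out $I_j$ along $[0,|I_j|)$ so that each index $a$ occupies one half-open interval. For $0\le\theta<w$, the $2^t$ points $\theta,\theta+w,\dots,\theta+(2^t-1)w$ belong to different indices. Their cells are disjoint, so the union of the cells' cuts separates demand at least $2^{j+t}$. By (9), $2^{j+t}$ is at most $\lambda^*_{q+1}$ times the sum of their capacities. Integrating over $\theta$ gives (15).

The left side of (12) is at most $\sum_j2^{j+1}|I_j|$. By (14) and the claim, this is at most $8\lambda^*_{q+1}\mathrm{VOL}+q2^{q+2-h}$. □

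Apply the lemma to each $h$ in (11), with $q=\max\{0,\lfloor(h-9)/2\rfloor\}$. The error terms sum to at most $72/512<1/4$. Each value of $q$ occurs at most 11 times, and $q+1\le\lceil\log2k^*\rceil$. Therefore
$$\tfrac12\le528\,\mathrm{VOL}\,\big(\lambda_1^*+\dots+\lambda^*_{\lceil\log2k^*\rceil}\big).$$
Since $u=2/\mathrm{VOL}$, Theorem 3.1 follows. □

**Corollary 3.1** *Suppose demands are integral, $0\le\varepsilon\le1$, and every cut of positive demand has $\mathrm{CAP}(A)\ge\mathrm{DEM}(A)\log^{1+\varepsilon}(2D/\mathrm{DEM}(A))$. Then $u=O(1/\varepsilon)$ if $\varepsilon>0$, and $u=O(\log\log4D)$ if $\varepsilon=0$.*

**Proof:** The function $x\ln^{1+\varepsilon}(e^2D/x)$ increases on $(0,D]$, and $\log(2D/x)\ge\frac12\ln(e^2D/x)$. Lemma 2.1 therefore gives $\kappa(x)\ge\frac x8\ln^{1+\varepsilon}(e^2D/x)$. It follows that
$$\sum_{x=1}^D\frac1{\kappa(x)}\le4+8\int_2^{2+\ln D}\frac{dy}{y^{1+\varepsilon}},$$
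and Theorem 1.2 applies. □

### 3.2 Finding the cut

We now prove Theorem 1.5. As in Section 2.3 of [13], we replace the true cut values by those the algorithm observes.

Optimal lengths are found by linear programming. The constraints (10) are convex in $\pi$. Every distribution of the form $(\pi^*+\pi')/2$ satisfies them, so the feasible region contains a half-size copy of the simplex. The ellipsoid method therefore finds a feasible $\pi$ in polynomial time.

The left side of (12) is at most $\mu(\Omega_h)$ and has mean at least $\mu(\Omega_h)/(2e)$. So (12) holds with constant probability, and we redraw until it does.

The cells and credits are step functions of $r$ with polynomially many steps. We list the cut of every cell of positive credit. We also list every wrap-around union, for all $h$ in (11), all nonempty $I_j$, and all $1\le t\le h$. This list has polynomial size. Let $S'$ be the least ratio $\mathrm{cap}(F)/\mathrm{dem}(F)$ in it. Using Lemma 2.1, we output a cut of ratio at most $2S'$.

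The proof of Theorem 3.1 used (9) only for listed sets. It therefore remains valid with $\min\{\lambda_j,1/S'\}$ in place of $\lambda_j$. Let $K_0$ be its implied constant, and take $K=12K_0$.

Under the hypothesis of Theorem 1.5, Lemma 2.1 gives $\kappa(x)\ge\min\{\frac12KSx\log2k,\ SD/\rho\}$. Thus
$$\lambda_j\le\frac2{KS\log2k}+\frac{2^j\rho}{SD}.$$
Any $\lceil\log2k\rceil$ indices with $2^j\le D/(K\rho)$ contribute at most $6/(KS)\le6u/K$. At most $\log(K\rho)+1$ other indices have $\lambda_j>0$. Hence
$$u\le\frac u2+\frac{K_0(\log(K\rho)+1)}{S'},$$
and $S'=O(\log\rho)/u$. □

## 4 A weak-type embedding theorem

We prove Theorem 1.4. It suffices to bound the weight of the cuts of capacity at least $z$ by $K\,\mathrm{VOL}/z$ for the finitely many $z$ that are capacities of nontrivial cuts. The two requirements then form a finite linear system.

If the system is infeasible, Farkas' lemma gives demands $d_{vw}\ge0$ and multipliers $y_z\ge0$ such that
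$$\mathrm{DEM}(A)\le\sum_{z\le\mathrm{CAP}(A)}y_z\ \text{ for all }A,\qquad L>K\,\mathrm{VOL}\sum_z\frac{y_z}z.$$
Consider the flow problem formed by the positive demands. By Lemma 2.1, $\kappa(x)\le w$ implies $x\le2\sum_{z\le w}y_z$. Hence
$$\int_0^D\frac{dx}{\kappa(x)}=\int_0^\infty\big|\{x:\kappa(x)\le w\}\big|\,\frac{dw}{w^2}\le2\sum_z\frac{y_z}z.$$
Duality and Theorem 1.2 give $L\le u\,\mathrm{VOL}=O(\mathrm{VOL}\sum_zy_z/z)$. This is a contradiction when $K$ is a large enough constant. □

## 5 A lower bound

We prove Theorem 1.3 by repeatedly substituting layered expanders for edges. Jaffe, Lee and Moharrami [12] used this operation to bound Euclidean distortion. Here the expanders grow doubly exponentially from round to round.

**Fact 5.1 (Gabber and Galil [10])** *There is a constant $\eta>0$ such that, for every perfect square $n$, there are five permutations $f_1,\dots,f_5$ of $[n]$, with $f_1$ the identity, satisfying*
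$$\Big|\bigcup_bf_b(X)\setminus X\Big|\ge\eta\,\frac{|X|(n-|X|)}n\quad\text{for all }X\subseteq[n].$$

### 5.1 The gadget

Let $T\ge8$ be a power of two, and let $n=2^T$. Take nodes $(x,t)$ for $x\in[n]$ and $0\le t\le T$. For $t<T$, join $(x,t)$ to $(f_b(x),t+1)$ for each $b$. Contract layer $0$ to one *pole* and layer $T$ to another.

When the gadget replaces an edge of capacity $c$ and length $\ell$, each new edge gets capacity $c/(5n)$ and length $\ell/T$. In each layer $t$ with $T/4\le t<3T/4$, we put a commodity of demand $c/(n^2T)$ between every two nodes.

The substitution preserves the volume and the distances between old nodes, and it multiplies the edge's total capacity by $T$. Saturating all new edges in the direction of increasing $t$ gives a flow of value $c$. So any cut between the poles has capacity at least $c$.

**Lemma 5.1** *Inside the gadget, every cut has $\mathrm{CAP}\ge(\eta T/5)\,\mathrm{DEM}$. The gadget's commodities contribute at least $c\ell/64$ to $L$.*

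**Proof:** Let $X$ be the part of a demand-carrying layer $t$ that lies on one side of the cut. For each $y\in\bigcup_bf_b(X)\setminus X$, the node $(y,t+1)$ has neighbors in layer $t$ on both sides. So the cut edges between layers $t$ and $t+1$ have capacity at least $\eta c|X|(n-|X|)/(5n^2)$. The demand cut in layer $t$ is $c|X|(n-|X|)/(n^2T)$. Summing over layers proves the first claim.

A walk of $T/8$ steps from a terminal meets no pole, and all other nodes have degree 10. Such walks reach at most $11^{T/8}\le n/2$ nodes. Thus each of the $T/2$ layers has at least $n^2/4$ pairs at distance at least $\ell/8$. This proves the second claim. □

### 5.2 The recursion

Fix $m\ge2$, and start with a single edge of capacity $c_0$ and length 1. In rounds $a=m+1,\dots,2m$, replace every edge by a gadget with $T_a=2^a$ and $n_a=2^{T_a}$, keeping all earlier commodities. Each round contributes at least $\mathrm{VOL}/64$ to $L$, so
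$$u\ge m/64.$$

A commodity of round $a$ has demand
$$p_a=\frac{c_0}{n_a^2T_a\prod_{m<b<a}5n_b}.$$
Choose $c_0$ so that $p_{2m}=1$. Since $p_a/p_{a+1}=10n_a^3$, all demands are integral.

Each round adds demand at most a quarter of the total capacity before that round. So $D$ is at most the final total capacity, which is at most $c_02^{2m^2}$. Since $m^2=O(T_a)$ and the $T_b$ grow geometrically,
$$\log(2D/p_a)=O(T_a).\tag{16}$$
Likewise, the rounds up to $a$ create $2^{O(T_a)}$ commodities. Taking $a=2m$ in (16) gives $m=\Omega(\log\log D)$.

Now consider a cut $A$ of positive demand in the final network. Its capacity is at least that of its restriction to any earlier network, because separating the poles of a gadget costs at least the capacity of the edge replaced. By Lemma 5.1, the crossing demand from round $b$ is at most $5\,\mathrm{CAP}(A)/(\eta T_b)$.

Let $a$ be the first round such that the rounds up to $a$ carry at least half of $\mathrm{DEM}(A)$. The rounds from $a$ onward then also carry at least half. Summing the geometric series gives
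$$\mathrm{CAP}(A)=\Omega(T_a)\,\mathrm{DEM}(A).$$
By the choice of $a$, we have $\log(1+k_{1/2}(A))=O(T_a)$ and $\mathrm{DEM}(A)\ge p_a$. By (16), $\log(2D/\mathrm{DEM}(A))=O(T_a)$ as well. Multiplying all capacities by a constant proves Theorem 1.3. □

## 6 Final remarks

The ordinary cut condition need only be checked on cuts with both sides connected. Our conditions are not linear, and the proof of Theorem 1.1 uses disconnected cuts in Lemmas 2.2–2.4. We do not know whether the theorem survives when its hypothesis is imposed only on cuts with both sides connected.

We have not optimized constants, and we have not given a polynomial-time procedure that finds a cut violating the hypothesis of Theorem 1.1 in an infeasible problem. We also leave open whether Theorems 1.1 and 1.2 extend to node capacities, or to the hypergraph networks mentioned in [13].
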